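# The Limits of Sample-Efficient Reinforcement Learning in the Presence of Nearly Exogenous Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Exogenous Markov Decision Process (ExoMDP), the state consists of $d$ factors with $S$ values each. An unknown set of $k$ factors matters for the task, and the others evolve independently of the learner. Efroni et al. (2022) showed that $\mathrm{poly}(S^k,\log d)$ episodes suffice to learn a near-optimal policy. We determine how much of this independence is needed. Suppose that every small set of irrelevant factors is within total variation distance $\rho$ of being exogenous, over a whole episode and under every policy. We show that the critical value of $\rho$ is $S^{-k/2}$. If $\rho=S^{-ck}$ with $c<1/2$, every algorithm needs a number of episodes that is linear in $d$, up to a cap that is stretched-exponential in the horizon. This holds with two actions and a horizon polynomial in $k$. If $c>1/2$, a new algorithm retains polynomial dependence on $S^k$ and logarithmic dependence on $d$.

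## 1 Introduction

Feature selection is useful in statistics partly because its assumptions need only hold approximately. Sparse recovery does not require orthogonal features. It is enough that every small set of features is orthogonal up to a constant error, which is the restricted isometry property (Candès and Tao, 2005).

Efroni et al. (2022) gave an analogue of sparse recovery for reinforcement learning (RL). Their algorithm, ExoRL, handles a state with $d$ factors, of which an unknown $k$ are *endogenous*, using a number of episodes logarithmic in $d$. The remaining factors may have arbitrary temporal structure, but they must be exactly *exogenous*: the learner can have no influence on them.

Few distractors satisfy this exactly. A delivery robot has little effect on any one pedestrian, but the effect is not zero. Such factors cannot simply be counted as endogenous, because the sample complexity is exponential in their number. One would like to ignore a factor whenever the learner's influence on it is far below the target accuracy. This leads to the following question.

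> *How nearly exogenous must the irrelevant factors be for RL with logarithmic dependence on their number?*

**Our contributions.** We measure the learner's influence on small sets of irrelevant factors by a *leakage* parameter $\rho$, in analogy with restricted isometry. We find the exact exponent at which sample-efficient learning breaks down.

Our main result is a lower bound. Leakage slightly above $S^{-k/2}$, which is exponentially small in $k$, already forces linear dependence on $d$. In the hard instances the endogenous MDP is exactly Markov and satisfies the reachability assumption of ExoRL. A learner that knew the endogenous factors would not be affected by the leakage at all.

We complement this with an algorithm that tolerates leakage $S^{-k/2}$, up to polynomial factors in the other parameters. The guarantee of Efroni et al. therefore extends to this level of leakage and no further.

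## 2 Overview of Results

We first fix the RL protocol, then define the setting and describe the results.

**Markov decision processes.** An MDP has states $s\in[S]^d$, actions $a\in[A]$, a transition kernel $T$, rewards $R(s,a)\in[0,1]$, a horizon $H$ and an initial distribution. An episode is a sequence $(s_h,a_h,r_h)_{h\le H}$. Policies may be randomized and history-dependent. The value of $\pi$ is $V(\pi)=\mathbb E^\pi\sum_h r_h$, and $\pi$ is $\epsilon$-optimal if $V(\pi)\ge\max_{\pi'}V(\pi')-\epsilon$. For $I\subseteq[d]$ we write $s[I]=(s_i)_{i\in I}$. A policy *acts on* $I$ if it reads no factor outside $I$.

### 2.1 The Nearly Exogenous Setting

There is an unknown set $I_\star\subseteq[d]$ of at most $k$ endogenous factors such that

$$
\begin{aligned}
T(s'\mid s,a)&=T_{\rm en}(s'[I_\star]\mid s[I_\star],a)\cdot T_{\rm ir}(s'[I_\star^c]\mid s,a),\\
R(s,a)&=R_{\rm en}(s[I_\star],a),
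\end{aligned}\tag{1}
$$

and $s_1[I_\star]$ is independent of $s_1[I_\star^c]$. We call the factors in $I_\star^c$ *irrelevant*. By backward induction, some Markov policy acting on $I_\star$ is optimal. An ExoMDP is the special case in which $T_{\rm ir}$ depends only on $s[I_\star^c]$.

Let $J\subseteq I_\star^c$, and let $q$ be a distribution over sequences $s_{1:H}[J]$. Consider an idealized episode in which this sequence is drawn from $q$ independently of everything else and is revealed one step at a time. The endogenous factors evolve as before. Let $\mathbb Q^\pi_{J,q}$ be the law of $(s_h[I_\star\cup J],a_h)_{h\le H}$ in the idealized episode, and let $\mathbb P^\pi_J$ be its law in the real one.

**Definition 1 (Nearly exogenous MDP).** An MDP satisfying (1) is an *$(m,\rho)$-ExoMDP* if for every $J\subseteq I_\star^c$ with $|J|\le m$ there is a distribution $q_J$ such that

$$
\mathrm{TV}\big(\mathbb P^\pi_J,\ \mathbb Q^\pi_{J,q_J}\big)\le\rho\qquad\text{for every policy $\pi$ acting on $I_\star\cup J$.}
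$$

Every ExoMDP is an $(m,0)$-ExoMDP for all $m$. The leakage $\rho$ bounds the influence accumulated over a whole episode, even by a policy designed to disturb $J$.

Following Efroni et al. (2022), we call an instance *$\eta$-reachable* if, at every step, each endogenous state that can occur has probability at least $\eta$ under some policy.

### 2.2 Challenges in Proving a Lower Bound

A hard instance must hide an endogenous factor among many irrelevant decoys. Three requirements conflict.

**(C1) Decoys must respond to the learner.** The endogenous state space is small, so exploration will sometimes trigger the hidden factor. If decoys were not triggered in the same way, the hidden factor would stand out.

**(C2) No policy may trigger a decoy reliably.** The optimal policy triggers the hidden factor reliably, whereas a decoy must resist every policy. The trajectories on which the two differ must therefore be very hard to guess, although every reliable strategy produces them.

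**(C3) The endogenous state has little memory.** It holds $k\log_2S$ bits, so it cannot record which of many long action sequences was played.

### 2.3 Main Results

**Theorem 1 (informal).** *Fix $\gamma\in(0,1/2)$, and suppose that $H\gg k\log S$ and $m,H\le S^{o(k)}$. With leakage $\rho\approx\epsilon S^{-(1/2-\gamma)k}$ and two actions, finding an $\epsilon$-optimal policy requires*

$$
\Omega\Big(\frac{\min\{d,\ 2^{b(H/b)^\gamma}\}}{H\epsilon}\Big)\ \text{episodes},\qquad b\approx k\log_2S.
$$

The second term in the minimum is superpolynomial in $S^k$ as soon as $H/b\to\infty$.

**Theorem 2 (informal).** *If $m\ge k$ and $\rho\le\epsilon S^{-k/2}/\widetilde O(kH^{7/2}\sqrt A)$, then $\mathrm{poly}(S^k,A,H,1/\epsilon)\cdot\log d$ episodes suffice to find an $\epsilon$-optimal policy that acts only on endogenous factors.*

For any amount of leakage, one can run a tabular algorithm on each of the $O(d^k)$ candidate sets and compare the results (Efroni et al., 2022, Section 5). What Theorem 1 rules out is the logarithmic dependence on $d$.

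### 2.4 Our Approach: Random Audits

Each candidate for the hidden factor has a long codeword. The learner types a word, and the endogenous state keeps a few randomly chosen symbols of it together with their positions. The hidden factor is triggered if these symbols match its codeword. A decoy behaves in the same way, except that it stays silent when the typed word agrees with its codeword in many places.

Passing the audit with few agreements takes luck, so decoys are rarely triggered under any policy. One word can agree substantially with only a few codewords, so an episode exposes only a few decoys. Half of the endogenous memory stores positions and half stores symbols, and only the symbols have to match. This is the source of the exponent $1/2$.

### 2.5 Organization

Section 3 presents the lower bound and Section 4 the algorithm. Section 5 discusses related work, and Section 6 lists open problems. The appendices complete the proofs.

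### 2.6 Preliminaries

Total variation distance does not increase under marginalization. It is unchanged when both distributions are extended by the same conditional kernel. We use two further standard facts.

- **(F1)** The distance between the trajectory laws of two Markov processes is at most the distance between their initial laws plus the sum of the expected one-step distances. The expectations may be taken under either process.
- **(F2)** On a set of size $Z$, the empirical law of $O((Z+\log(1/\delta))/\alpha^2)$ independent samples is within distance $\alpha$ of the true law with probability at least $1-\delta$.

## 3 The Lower Bound

We build the hard instances through two warm-ups. Throughout this section the actions are $0$ and $1$. A *binary* factor uses two of its $S$ values, also written $0$ and $1$.

### 3.1 Warm-Up I: Decoys with Unrestricted Leakage

Take $N$ binary factors, called *flags*, and give them distinct names of $\lceil\log_2N\rceil$ bits. All flags start at $1$. The learner types a name one bit at a time, and a flag drops to $0$ as soon as the typed string departs from its name. The final reward is the value of one unknown flag, which together with a clock forms the endogenous state.

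Each episode tests one flag, so $\Omega(N)$ episodes are needed. This is the familiar search for a rewarding leaf in a binary tree. Its leakage is constant, since the learner controls every flag. To remove the leakage, we will start the flags at $0$ and raise them only after an audit.

### 3.2 Warm-Up II: Auditing a Long Word with Few States

Fix $B=2^\ell$ and a number of blocks $D$. A *word* is an array $w\in[B]^{D\times B}$, that is, $D$ blocks of $B$ symbols. The learner types a word in $H_1:=\ell BD$ steps, using $\ell$ steps per symbol. Let $\mathrm{agr}(w,c)$ be the number of entries on which two words agree.

Each block $i$ has a *register* holding a position and a symbol. When the $t$-th symbol of block $i$ is completed, a fresh coin with bias $1/t$ decides whether the register is overwritten by $(t,w_{i,t})$. This is reservoir sampling (Vitter, 1985). At the end, register $i$ holds $(\sigma_i,w_{i,\sigma_i})$ for a uniformly random position $\sigma_i$. We say that the audit *passes for* $c$ if $w_{i,\sigma_i}=c_{i,\sigma_i}$ for all $i\le D$.

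The learner sees the registers and may adapt to them. This does not let it pass with few agreements.

**Lemma 1 (Audit lemma).** *For every word $c$, every $\lambda>0$ and every adaptive strategy,*

$$
\Pr\big[\text{the audit passes for }c\ \text{ and }\ \mathrm{agr}(w,c)\le\lambda D\big]\le(e\lambda/B)^D.
$$

**Proof.** Let $Z_{i,t}$ count the agreements with $c$ among the first $t$ symbols of block $i$. Define

$$
G_i:=\mathbf 1\{w_{i,\sigma_i}=c_{i,\sigma_i}\}\,e^{-Z_{i,B}/\lambda}\ \le\ \sum_{t=1}^B\mathbf 1\{\sigma_i=t\}\,\mathbf 1\{w_{i,t}=c_{i,t}\}\,e^{-Z_{i,t}/\lambda}.
$$

The event $\sigma_i=t$ depends only on coins $t,\dots,B$ of block $i$. It has probability $\frac1t\prod_{u=t+1}^B(1-\frac1u)=\frac1B$, and it is independent of the history up to and including the action that completes symbol $t$. At successive agreements, $Z_{i,t}$ takes the values $1,2,\dots$. Therefore

$$
\mathbb E[G_i\mid\text{history before block }i]\le\frac1B\sum_{z\ge1}e^{-z/\lambda}\le\frac\lambda B.
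$$

Iterating gives $\mathbb E\prod_iG_i\le(\lambda/B)^D$. On the event in the lemma, $\prod_iG_i\ge e^{-D}$. Markov's inequality completes the proof. ∎

The registers have $B^{2D}$ joint values. When $\lambda$ is a small power of $B$, the bound is close to the inverse square root of this number.

### 3.3 The Construction and Main Result

Fix an integer $\lambda$ with $6\le\lambda\le B$, and let $K=\lambda D$ and $N\le2^{K/2}$. Choose codewords $c^1,\dots,c^N$ such that

$$
\big|\{j:\mathrm{agr}(w,c^j)\ge K\}\big|<H_1\qquad\text{for every word }w. \tag{2}
$$

Lemma 2 shows that they exist. Let $p=\lceil\log_2N\rceil$ and $\epsilon\in(0,1/4]$. We define MDPs $\mathcal M_0,\mathcal M_1,\dots,\mathcal M_N$ with three groups of factors. Any further factors are constant.

**The core** occupies $k-1$ factors. It encodes a clock in $[H]$, a buffer for the symbol being typed, and the $D$ registers, so it needs $HB^{2D+1}$ values. The buffer and registers start at fixed values.

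With probability $2\epsilon$ the episode is *active*: the clock starts at $1$ and advances at each step until it reaches $H$. While the clock is at most $H_1$, the core runs the audit. With the remaining probability the clock starts at $H$ and the core never changes.

**The log** consists of $m+1$ binary factors for each $t\le H_1$. Their parity equals $a_t$ if step $t$ has already been played in an active episode, and equals $0$ otherwise. Initially and after every step, they are redrawn uniformly subject to this constraint. This is additive secret sharing. The whole log determines the typed word $w$, but any $m$ of its factors are independent fair bits.

**The flags** are $N$ binary factors, initially $0$, with distinct $p$-bit names.

1. When the clock is $H_1+1$, a *genuine* flag $j$ is raised to $1$ if the audit passed for $c^j$. A *decoy* flag $j$ is raised if the audit passed for $c^j$ and $\mathrm{agr}(w,c^j)<K$.
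2. During the next $p$ steps the learner types a name. Every flag drops to $0$ when the typed string departs from its name.

In $\mathcal M_j$ with $j\ge1$, flag $j$ is genuine and the others are decoys. The only reward is the value of flag $j$ when the clock is $H_1+p+2$. In the reference model $\mathcal M_0$, all flags are decoys and there is no reward.

The genuine flag reads only the core, the action and its own value. Thus $\mathcal M_j$ is a time-homogeneous MDP satisfying (1), where $I_\star$ consists of the core and flag $j$. On states that never occur, the kernels are extended arbitrarily subject to (1). The optimal value is $2\epsilon$, attained by typing $c^j$ and then the name of flag $j$.

**Proposition 1.** *Suppose that*

$$
H\ge H_1+p+2,\qquad S^{k-1}\ge HB^{2D+1},\qquad d\ge k-1+N+(m+1)H_1,\qquad N\ge8H.
$$

*Then $\mathcal M_1,\dots,\mathcal M_N$ are $\epsilon S^{-k/2}$-reachable $(m,\rho)$-ExoMDPs with $\rho=2\epsilon m(e\lambda/B)^D$. Any algorithm that returns an $\epsilon$-optimal policy with probability at least $1/2$ on each of them needs a budget of at least $N/(8H\epsilon)$ episodes.*

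Choosing the parameters gives our main result. Both statements are proved in Appendix A.

**Theorem 1 (Lower bound).** *For every $\gamma\in(0,1/2)$ there is a constant $C$ with the following property. Let $S,k\ge2$, $b=(k-1)\log_2S$ and $\epsilon\in(0,1/4]$. Let $H,m,d$ be positive integers with*

$$
Cb\le H\le2^{b/C},\qquad m\le2^{b/C},\qquad d\ge CmH,
$$

*and put $\rho=\epsilon S^{-(1/2-\gamma)(k-1)}$. There is a family of $\epsilon S^{-k/2}$-reachable $(m,\rho)$-ExoMDPs with $A=2$ such that any algorithm returning an $\epsilon$-optimal policy with probability at least $1/2$ on every member needs a budget of at least*

$$
\frac{\min\{d,\ 2^{b(H/b)^\gamma}\}}{24H\epsilon}\quad\text{episodes}.
$$

The algorithm may know the family, use unlimited computation and return any policy. The order $m$ may be exponential in $k$.

**Remark 1.** Taking $\lambda=\lfloor B/6\rfloor$ in the same proof gives leakage $\epsilon m\,2^{-\Omega(b/\log H)}$ and a lower bound of order $\min\{d,2^{\Omega(H/\log H)}\}/(H\epsilon)$.

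## 4 A Matching Upper Bound

The algorithm maintains a set $I$ of factors certified to be endogenous, and it executes only policies in the class $\Pi_I$ of Markov policies acting on $I$. It tests each of these policies separately for a dependence between $I$ and the other factors.

For a given $I$, let $\mathcal X=[S]^I$ and $x_h=s_h[I]$. The learner draws $\bar r_h\sim\mathrm{Bernoulli}(r_h)$, and we let $s_{H+1}$ be a fixed dummy state. For $J\subseteq[d]\setminus I$ with $|J|\le k-|I|$, put

$$
W_h=(x_h,a_h,\bar r_h,x_{h+1}),\qquad Y_h^J=(s_h[J],s_{h+1}[J]).
$$

With $\psi_0$ the uniformly random policy, the test statistic is

$$
\mathrm{Dep}^\psi_h(J)=\mathrm{TV}\Big(\mathbb P^\psi(W_h,Y^J_h),\ \mathbb P^\psi(W_h)\otimes\mathbb P^{\psi_0}(Y^J_h)\Big).
$$

The algorithm takes an accuracy parameter $\alpha\le1/(13k)$ and sets

$$
\tau=13k\alpha,\qquad\iota=\log_2(2/\tau),\qquad L=5H|\mathcal X|A\iota,\qquad\zeta=\tau\sqrt L.
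$$

**Probes.** To *probe* $\psi\in\Pi_I$ is to run it for enough fresh episodes to estimate every law $\mathbb P^\psi(W_h,Y_h^J)$ to within $\alpha$. Hats denote empirical and plug-in estimates. The probe *certifies* a factor $j$ if, for some $h$ and some $J\ni j$,

$$
\widehat{\mathrm{Dep}}{}^\psi_h(J)-\widehat{\mathrm{Dep}}{}^\psi_h(J\setminus\{j\})>10\alpha.
$$

**Models.** Let $\Psi$ be the list of policies probed so far for the current $I$, and let $u^\psi_h$ be the law of $(x_h,a_h)$ under $\psi$. A *model* $P$ consists of kernels $P_h(\bar r,x'\mid x,a)$ for $h\le H$. All models start from $\hat p_1$, the empirical law of $x_1$ under $\psi_0$. We write $d_h^{P,\pi}$ for the law of $(x_h,a_h)$ in the model, and $V_P(\pi)$ for the value. A model is *consistent* if

$$
\mathrm{TV}\big(\widehat{\mathbb P}^\psi(W_h),\ \hat u_h^\psi P_h\big)\le2\tau\qquad\text{for all }\psi\in\Psi,\ h\le H.
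$$

Here $uP_h$ is the joint law $u(x,a)P_h(\bar r,x'\mid x,a)$. Finally, for $g:\mathcal X\times[A]\to\mathbb R$, let

$$
\|g\|_h^2=g^\top\Sigma_hg,\qquad\Sigma_h=\tau^2\,\mathrm{Id}+\sum_{\psi\in\Psi}\hat u^\psi_h(\hat u^\psi_h)^\top.
$$

**Algorithm 1 (ProbeAndCertify).** Start with $I=\varnothing$. Whenever a probe certifies a factor, add one such factor to $I$, discard all data and return to step 1.

1. Probe $\psi_0$ and set $\Psi=(\psi_0)$.
2. While there are a consistent model $P$, a policy $\pi\in\Pi_I$, a step $h$ and a function $g$ with values in $[-1,1]$ such that
$$\langle d_h^{P,\pi},g\rangle>\|g\|_h+13H\zeta,$$
probe $\pi$ and append it to $\Psi$.
3. Return a policy in $\Pi_I$ that is optimal for some consistent model.

**Theorem 2 (Upper bound).** *Consider a $(k,\rho)$-ExoMDP and a parameter $\alpha>0$ with $\rho\le\alpha\le1/(13k)$. With probability at least $1-\delta$, Algorithm 1 returns a policy that acts on a subset of $I_\star$ and has suboptimality*

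$$
O\Big(\alpha\cdot kH^{7/2}\sqrt{AS^k\log(1/\alpha)}\Big).
$$

*It uses $\widetilde O\big(kHAS^k(AS^{2k}+k\log d+\log(1/\delta))/\alpha^2\big)$ episodes, where $\widetilde O$ hides logarithms of $S^k$, $A$, $H$ and $1/\alpha$.*

The proof is in Appendix B. No reachability assumption is needed, and we make no claim about running time. The two theorems together locate the threshold.

**Corollary 1.** *Fix $S\ge2$, $\epsilon\in(0,1/4]$ and $c>0$. Consider $(k,S^{-ck})$-ExoMDPs with $A=2$ and $H=k^2$, for large $k$. If $c>1/2$, then $S^{O(k)}\log d$ episodes suffice to find an $\epsilon$-optimal policy with probability $1/2$. If $c<1/2$, no bound of the form $\mathrm{poly}(S^k,\log d)$ holds.*

**Proof.** For $c>1/2$, apply Theorem 2 with $\alpha=S^{-\min\{c,1\}k}$. For $c<1/2$, apply Theorem 1 with $\gamma<1/2-c$, $m=k$ and $d=\lceil2^{b(H/b)^\gamma}\rceil$. The lower bound is $\exp(\Omega(k^{1+\gamma}))$, whereas $\mathrm{poly}(S^k,\log d)=\exp(O(k))$. ∎

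## 5 Related Work

**Reinforcement learning with exogenous information.** The closest work is Efroni et al. (2022), which introduced the ExoMDP. Our algorithm borrows its central idea: a statistic that is unchanged when exogenous factors are deleted can certify that a factor is endogenous. The rich-observation version of the model has been studied under near-deterministic dynamics (Efroni et al., 2021), from a single trajectory (Levine et al., 2024) and with a local simulator (Mhammedi et al., 2024). These results assume exact exogeneity.

Trimponias and Dietterich (2023) discover exogenous subspaces through conditional mutual information constraints. Wan et al. (2024), Maran et al. (2026) and Pla et al. (2026) prove upper and lower bounds in a different setting, where the decomposition is known and the exogenous variables affect the task. We know of no earlier bound on the leakage that is compatible with logarithmic dependence on $d$.

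**Misspecified linear models.** Du et al. (2020) and Lattimore et al. (2020) showed that efficient learning with misspecified linear features amplifies the error by the square root of the dimension. Our threshold has the same form, with occupancy measures as features. Our exploration rule adapts the ellipsoid-based elimination of Jiang et al. (2017), which has a similar square-root loss under approximation error.

The linear lower bounds do not transfer to our setting. They assign nearly orthogonal features to exponentially many actions or states. Our features must be generated by a tabular MDP with two actions and $S^k$ states, and the leakage bound must hold against adaptive policies. The audit construction meets both constraints.

**Selecting state representations.** Ortner et al. (2014) study selection among approximate state representations, with guarantees polynomial in the number of candidates. In our instances one candidate is exact, and the question is whether logarithmic dependence on their number is possible.

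**Tools.** Checking a random position of a codeword is the standard fingerprinting technique of communication complexity (Kushilevitz and Nisan, 1997). Property (2) is the classical list-decodability of random codes (Elias, 1991). Secret sharing goes back to Shamir (1979).

## 6 Conclusion

Logarithmic dependence on the number of irrelevant factors survives leakage up to about $S^{-k/2}$ and fails above it. Several questions remain.

- *Joint leakage.* In our instances every set of up to $S^{\Omega(k)}$ irrelevant factors is nearly exogenous, but the log as a whole records the learner's actions. Theorem 1 does not cover $m=d-k$, where more leakage may be tolerable.
- *The rate above the threshold.* For long horizons, the dependence on $d$ lies between linear and $d^k$.
- *The horizon.* We have not optimized the factor $H^{7/2}$ in Theorem 2.

## References

- E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 2005.
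- S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- Y. Efroni, D. Foster, D. Misra, A. Krishnamurthy and J. Langford. Sample-efficient reinforcement learning in the presence of exogenous information. *COLT*, 2022.
- Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal and J. Langford. Provable RL with exogenous distractors via multistep inverse dynamics. arXiv:2110.08847, 2021.
- P. Elias. Error-correcting codes for list decoding. *IEEE Trans. Inf. Theory*, 1991.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
- E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
- T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
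- A. Levine, P. Stone and A. Zhang. Learning a fast mixing exogenous block MDP using a single trajectory. arXiv:2410.03016, 2024.
- D. Maran, D. Salaorni and M. Restelli. Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862, 2026.
- Z. Mhammedi, D. Foster and A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.
- R. Ortner, O.-A. Maillard and D. Ryabko. Selecting near-optimal approximate state representations in reinforcement learning. arXiv:1405.2652, 2014.
- C. Pla, H. Richard, M. Abeille and V. Perchet. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170, 2026.
- A. Shamir. How to share a secret. *Commun. ACM*, 1979.
- G. Trimponias and T. Dietterich. Reinforcement learning with exogenous states and rewards. arXiv:2303.12957, 2023.
- J. Vitter. Random sampling with a reservoir. *ACM Trans. Math. Softw.*, 1985.
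- J. Wan, S. Sinclair, D. Shah and M. Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557, 2024.

## Appendix A. Proofs for the Lower Bound

### A.1 The Codewords

**Lemma 2.** *If $6\le\lambda\le B$ and $N\le2^{K/2}$, there are codewords satisfying (2).*

**Proof.** Draw the codewords independently and uniformly. For a fixed word $w$,

$$
\Pr[\mathrm{agr}(w,c^j)\ge K]\le\binom{BD}{K}B^{-K}\le(e/\lambda)^K\le2^{-K}.
$$

The probability that this happens for at least $H_1$ indices is at most $(N2^{-K})^{H_1}\le2^{-KH_1/2}$. There are $2^{H_1}$ words and $K\ge6$, so (2) fails with probability less than one. ∎

### A.2 Proof of Proposition 1

The first three hypotheses ensure that the construction fits within the horizon, the core and the $d$ factors.

**Leakage.** Fix $j\ge1$ and a set $J$ of at most $m$ irrelevant factors of $\mathcal M_j$. Under $q_J$, let the flags in $J$ be identically zero, let the constant factors keep their values, and let the log factors be independent fair bits at every step.

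Let $\mathcal M'$ be $\mathcal M_j$ with the flags in $J$ frozen at zero. For each $t$, the set $J$ omits at least one of the $m+1$ shares of $a_t$. Hence the newly drawn log factors in $J$ are uniform and independent of the past and of the new endogenous state. So for $\pi$ acting on $I_\star\cup J$, the law of $(s_h[I_\star\cup J],a_h)_{h\le H}$ in $\mathcal M'$ is exactly $\mathbb Q^\pi_{J,q_J}$.

Run $\mathcal M_j$ and $\mathcal M'$ with the same randomness. They differ only if the episode is active and one of the at most $m$ decoys in $J$ is raised. By Lemma 1, this has probability at most $2\epsilon m(e\lambda/B)^D$.

**Reachability.** In an active episode, the endogenous state is determined by the actions played and the positions currently in the registers. Each possible vector of positions has probability at least $B^{-D}$. So each active state that can occur is reached by some fixed action sequence with probability at least $2\epsilon B^{-D}\ge\epsilon S^{-k/2}$. The inactive state has probability at least $1-2\epsilon\ge1/2$.

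**Sample complexity.** Say that an episode *touches* $j$ if it is active and either $\mathrm{agr}(w,c^j)\ge K$ or the typed name is that of flag $j$. By (2), an episode touches at most $H_1\le H$ indices. Writing $\mathbb P_0$ for probability in $\mathcal M_0$, every policy $\pi$ therefore satisfies

$$
\sum_{j=1}^N\mathbb P_0^\pi[\text{the episode touches }j]\le2\epsilon H. \tag{3}
$$

Run an episode in $\mathcal M_0$ and in $\mathcal M_j$ with the same randomness, and suppose that the first does not touch $j$. Since $\mathrm{agr}(w,c^j)<K$, the genuine and decoy rules give flag $j$ the same value. Since its name is not typed, the flag ends at zero and there is no reward. The two episodes are therefore identical. The same is true of inactive episodes.

It follows that the value of any policy $\pi$ in $\mathcal M_j$ is at most $\mathbb P_0^\pi[\text{the episode touches }j]$. An $\epsilon$-optimal policy has value at least $\epsilon$. By (3), a single policy is $\epsilon$-optimal for at most $2H$ indices $j$.

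Now run an algorithm with budget $n$ in all the models with the same randomness. If its run in $\mathcal M_0$ never touches $j$, it returns the same policy in $\mathcal M_j$ as in $\mathcal M_0$. By (3), that run touches at most $2\epsilon Hn$ indices in expectation. Averaging over $j$ gives

$$
\frac12\le\frac1N\sum_{j=1}^N\Pr[\text{success in }\mathcal M_j]\le\frac{2\epsilon Hn+2H}{N}\le\frac{2\epsilon Hn}N+\frac14.
$$

Hence $n\ge N/(8H\epsilon)$. ∎

### A.3 Proof of Theorem 1

Take $C$ sufficiently large in terms of $\gamma$, and in particular $C\ge16/\gamma$. Let $B=2^\ell$ be the largest power of two not exceeding $H/b$. Set

$$
D=\Big\lfloor\frac{b-\log_2H-\ell}{2\ell}\Big\rfloor,\qquad\lambda=\big\lfloor B^{3\gamma/2}/e\big\rfloor,\qquad N=\min\big\{\lfloor d/2\rfloor,\lfloor2^{K/2}\rfloor\big\}.
$$

Since $B>C/2$, we have $6\le\lambda\le B$. The definition of $D$ gives $HB^{2D+1}\le2^b=S^{k-1}$. Since $\ell\le\log_2H\le b/C$,

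$$
b/2-2b/C\le\ell D\le b/2.
$$

*Size of the family.* We have $D\ge b/(4\log_2(H/b))$ and $\lambda\ge(H/2b)^{3\gamma/2}/(2e)$. As $H/b\ge C$ is large, this gives $K/2\ge b(H/b)^\gamma$. Therefore

$$
N\ge\tfrac13\min\{d,\ 2^{b(H/b)^\gamma}\}\ge8H,
$$

where the last step uses $d\ge CH$ and $2^b\ge H^C$.

*Horizon and number of factors.* We have $H_1=\ell BD\le H/2$ and $p\le K/2+1\le H/4+1$, so $H_1+p+2\le H$. Also $k-1\le b\le H$, so

$$
k-1+N+(m+1)H_1\le H+d/2+mH\le d.
$$

*Leakage.* Using $2m\le2^{2b/C}$,

$$
\log_2\big(2m(e\lambda/B)^D\big)\le\frac{2b}C-\Big(1-\frac{3\gamma}2\Big)\ell D\le-b\Big(\frac12-\frac{3\gamma}4-\frac4C\Big)\le-b\Big(\frac12-\gamma\Big).
$$

The theorem now follows from Proposition 1. ∎

## Appendix B. Proof of Theorem 2

A *phase* is the part of the run with a fixed $I$. Let $n_{\rm pr}=\lceil(k+1)(5HAS^k\iota+1)\rceil$, and stop the algorithm if it attempts more than $n_{\rm pr}$ probes.

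A probe estimates at most $H(d+1)^k$ laws, each on at most $2AS^{2k}$ points. Give each probe

$$
O\Big(\frac{AS^{2k}+k\log(d+1)+\log(Hn_{\rm pr}/\delta)}{\alpha^2}\Big)
$$

episodes, which yields the stated total. By (F2) and a union bound, all these empirical laws are $\alpha$-accurate with probability at least $1-\delta$. We work on this event. In particular, $|\widehat{\mathrm{Dep}}-\mathrm{Dep}|\le3\alpha$ throughout.

### B.1 Certification

**Lemma 3.** *Suppose that $I\subseteq I_\star$, and let $U=I_\star\setminus I$. Every certified factor belongs to $U$. If the probe of $\psi$ certifies nothing, then $\mathrm{Dep}^\psi_h(U)\le\tau$ for all $h$.*

**Proof.** Fix $J$ and put $J'=J\cap I_\star$. Let $q$ be the law of $Y_h^{J\setminus I_\star}$ under $q_{J\setminus I_\star}$. Both $\psi$ and $\psi_0$ act on $I_\star$, so Definition 1 gives

$$
\begin{aligned}
\mathrm{TV}\big(\mathbb P^\psi(W_h,Y_h^J),\ \mathbb P^\psi(W_h,Y_h^{J'})\otimes q\big)&\le\alpha,\\
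\mathrm{TV}\big(\mathbb P^{\psi_0}(Y_h^J),\ \mathbb P^{\psi_0}(Y_h^{J'})\otimes q\big)&\le\alpha.
\end{aligned}
$$

Tensoring with $q$ preserves distances, so $|\mathrm{Dep}^\psi_h(J)-\mathrm{Dep}^\psi_h(J')|\le2\alpha$. Deleting an irrelevant factor from $J$ leaves $J'$ unchanged. It therefore changes $\mathrm{Dep}$ by at most $4\alpha$ and $\widehat{\mathrm{Dep}}$ by at most $10\alpha$, so such a factor is never certified.

If nothing is certified, delete the elements of $U$ one at a time. Since $\widehat{\mathrm{Dep}}(\varnothing)=0$, we obtain $\mathrm{Dep}^\psi_h(U)\le10k\alpha+3\alpha\le\tau$. ∎

By induction, $I\subseteq I_\star$ always holds, and there are at most $k+1$ phases.

### B.2 The Averaged Model

Fix a phase, and write $y_h=s_h[U]\in\mathcal Y=[S]^U$. Factor the true law of $(y_h,y_{h+1})$ under $\psi_0$ as $q_h(y)q_h(y'\mid y)$. Let $T_h(\bar r,x',y'\mid x,y,a)$ be the true endogenous kernel at step $h$. Define

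$$
\begin{aligned}
\bar P_h(\bar r,x'\mid x,a)&=\sum_{y,y'}q_h(y)\,T_h(\bar r,x',y'\mid x,y,a),\\
\Delta_{h,y}(x,a)&=\mathrm{TV}\big(T_h(\cdot\mid x,y,a),\ \bar P_h(\cdot\mid x,a)\otimes q_h(\cdot\mid y)\big).
\end{aligned}
$$

**Lemma 4.** *If the probe of $\psi$ certifies nothing, then for all $h$,*

$$
\mathrm{TV}\big(\mathbb P^\psi(W_h),\,u_h^\psi\bar P_h\big)\le\tau,\qquad\sum_yq_h(y)\langle u_h^\psi,\Delta_{h,y}\rangle\le3\tau.
$$

*Consequently, $\bar P$ is consistent throughout the phase.*

**Proof.** Consider four laws of $(x,a,y,\bar r,x',y')$:

- $\mu$, the true law at step $h$ under $\psi$;
- $\nu=\mathbb P^\psi(W_h)\otimes\mathbb P^{\psi_0}(Y_h^U)$;
- $\mu'=u_h^\psi(x,a)\,q_h(y)\,T_h(\bar r,x',y'\mid x,y,a)$;
- $\nu'=(u_h^\psi\bar P_h)\otimes\mathbb P^{\psi_0}(Y_h^U)$.

Lemma 3 gives $\mathrm{TV}(\mu,\nu)\le\tau$. The laws $\mu$ and $\mu'$ share the kernel $T_h$, and $\mu'$ has the same $(x,a,y)$-marginal as $\nu$. Hence $\mathrm{TV}(\mu,\mu')\le\tau$. Passing to the marginals of $W_h$ gives the first inequality, which also yields $\mathrm{TV}(\nu,\nu')\le\tau$.

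The sum in the second inequality equals $\mathrm{TV}(\mu',\nu')$, which is at most $3\tau$ by the triangle inequality. Consistency follows from the first inequality, since $\tau+2\alpha\le2\tau$. ∎

**Lemma 5.** *Suppose that $|\Psi|\le L$ and $P$ is consistent. For any $f(\bar r,x')\in[0,1]$, the function $g=(P_h-\bar P_h)f$ satisfies $|g|\le1$ and $\|g\|_h\le5\zeta$.*

**Proof.** The first bound is immediate. Both models are consistent, so $|\langle\hat u_h^\psi,g\rangle|\le4\tau$ for every $\psi\in\Psi$. Hence $\|g\|_h^2\le\tau^2|\mathcal X|A+16L\tau^2\le17\zeta^2$. ∎

### B.3 The Number of Probes

**Lemma 6.** *In every phase, $|\Psi|\le L$.*

**Proof.** We argue by induction. Suppose that $|\Psi|\le L$, that step 2 selects $(P,\pi,h,g)$, and that the probe of $\pi$ certifies nothing. We claim that, before $\pi$ is appended,

$$
(\hat u_t^\pi)^\top\Sigma_t^{-1}\hat u_t^\pi\ge1\qquad\text{for some }t\le h. \tag{4}
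$$

Suppose not. Then $\langle\hat u^\pi_t,f\rangle\le\|f\|_t$ for every function $f$ and all $t\le h$. Let $v_t(x)\in[-1,1]$ be the expectation of $g(x_h,a_h)$ given $x_t=x$ when $\pi$ is run in the model $P$. Telescoping along a real episode of $\pi$ gives

$$
\begin{aligned}
\langle d_h^{P,\pi},g\rangle={}&\langle u_h^\pi,g\rangle+\big(\langle\hat p_1,v_1\rangle-\mathbb E^\pi v_1(x_1)\big)\\
&+\sum_{t<h}\Big(\langle u_t^\pi,P_tv_{t+1}\rangle-\mathbb E^\pi v_{t+1}(x_{t+1})\Big).
\end{aligned}
$$

The first term is at most $\|g\|_h+2\alpha$, and the second is at most $2\alpha$.

By Lemma 4, the $t$-th summand is at most $\langle u_t^\pi,g_t\rangle+2\tau$, where $g_t=(P_t-\bar P_t)v_{t+1}$. Lemma 5, applied to $(1+v_{t+1})/2$, gives $|g_t|\le2$ and $\|g_t\|_t\le10\zeta$. So the summand is at most $10\zeta+4\alpha+2\tau$.

Since $4\alpha\le\tau\le\zeta$, the total is at most $\|g\|_h+13H\zeta$. This contradicts the selection rule and proves (4).

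Charge the probe to one step $t$ satisfying (4). Let $\Sigma'_t\preceq\Sigma_t$ be $\tau^2\,\mathrm{Id}$ plus the rank-one terms of the probes charged to $t$. Each charge at least doubles $\det\Sigma'_t$. Write the number of charges to $t$ as $z|\mathcal X|A$. Probability vectors have Euclidean norm at most one, so the AM–GM inequality for the eigenvalues gives

$$
2^z\le1+z/\tau^2\le2\cdot2^{z/2}/\tau^2.
$$

Thus $z\le4\iota$. After $\pi$ is appended, $|\Psi|\le1+4H|\mathcal X|A\iota\le L$. ∎

A phase makes at most $L+1$ probes, so the algorithm reaches step 3 within $n_{\rm pr}$ probes.

### B.4 Near-Optimality

At step 3 the model $\bar P$ is consistent and the loop condition fails. Therefore

$$
\langle d_h^{\bar P,\pi},g\rangle\le\|g\|_h+13H\zeta\qquad\text{for all }\pi\in\Pi_I,\ h\le H,\ |g|\le1. \tag{5}
$$

Put $\kappa=18H\zeta\sqrt{|\mathcal Y|}$.

**Step 1: The discrepancy is small under every policy.** Fix $h$, and let $z(\psi,y)=q_h(y)\langle\hat u_h^\psi,\Delta_{h,y}\rangle\ge0$. By Lemma 4, $\sum_yz(\psi,y)\le3\tau+\alpha\le4\tau$ for each $\psi\in\Psi$. By Cauchy–Schwarz,

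$$
\begin{aligned}
\sum_yq_h(y)\|\Delta_{h,y}\|_h&\le\zeta+\sum_y\Big(\sum_\psi z(\psi,y)^2\Big)^{1/2}\\
&\le\zeta+\Big(|\mathcal Y|\sum_{\psi,y}z(\psi,y)^2\Big)^{1/2}\le\zeta+4\zeta\sqrt{|\mathcal Y|}.
\end{aligned}
$$

Together with (5), this gives

$$
\sum_yq_h(y)\max_{\pi\in\Pi_I}\langle d_h^{\bar P,\pi},\Delta_{h,y}\rangle\le\kappa. \tag{6}
$$

**Step 2: The averaged model is accurate.** Let $Q$ be the MDP on $\mathcal X\times\mathcal Y$ with initial law $\hat p_1\otimes q_1$ and kernels $\bar P_h\otimes q_h$. In $Q$, the sequence $(y_h)$ evolves on its own and has marginals $q_h$. Conditioned on this sequence, a Markov policy $\pi$ acting on $I_\star$ becomes a policy in $\Pi_I$ run in $\bar P$. Hence, using (6),

$$
V_Q(\pi)\le\max_{\pi'\in\Pi_I}V_{\bar P}(\pi'),\qquad\mathbb E^\pi_Q\,\Delta_{h,y_h}(x_h,a_h)\le\kappa.
$$

By Lemma 3 for $\psi_0$ and $h=1$, the true law of $(x_1,y_1)$ is within $\tau+\alpha$ of $\hat p_1\otimes q_1$. By (F1), the trajectory laws of $\pi$ in $Q$ and in the endogenous MDP are within $2\tau+H\kappa\le2H\kappa$. Their values differ by at most $2H^2\kappa$. Since $V_Q=V_{\bar P}$ on $\Pi_I$, the returned policy $\hat\pi$ satisfies

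$$
\max_\pi V(\pi)-V(\hat\pi)\le\max_{\pi\in\Pi_I}V_{\bar P}(\pi)-V_{\bar P}(\hat\pi)+4H^2\kappa. \tag{7}
$$

**Step 3: Consistent models agree.** Let $P$ be the consistent model for which $\hat\pi$ is optimal, and let $\pi\in\Pi_I$. Let $f_h(\bar r,x')\in[0,H]$ be $\bar r$ plus the value of $\pi$ in $P$ from state $x'$ at step $h+1$. Telescoping gives

$$
V_P(\pi)-V_{\bar P}(\pi)=\sum_{h\le H}\big\langle d_h^{\bar P,\pi},(P_h-\bar P_h)f_h\big\rangle.
$$

Apply Lemma 5 to $f_h/H$, and apply (5) with both signs. This yields

$$
|V_P(\pi)-V_{\bar P}(\pi)|\le H^2(5\zeta+13H\zeta)\le H^2\kappa.
$$

Thus $\hat\pi$ is $2H^2\kappa$-optimal in $\bar P$. By (7), its true suboptimality is at most $6H^2\kappa$. Finally, $|\mathcal X||\mathcal Y|\le S^k$, so

$$
6H^2\kappa\le108H^3\cdot13k\alpha\sqrt{5HAS^k\iota}=O\Big(\alpha\,kH^{7/2}\sqrt{AS^k\log(1/\alpha)}\Big).\qquad∎
$$
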